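\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\height}{height}
\DeclareMathOperator{\rank}{rank}

\title{Counting Functions Instead of Trees -- Almost Every Exp--Trig\\ Function of Complexity $l$ Needs $l^{1/2+o(1)}$ Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expressivity of an architecture for symbolic regression is commonly measured by counting expression trees. However, many trees describe the same function, and a deeply nested tree may describe a shallow one. In this paper, we count the functions themselves. We consider formulas in a fixed number of variables built from the four arithmetic operations, $\exp$, and optionally $\sin$, $\cos$, and finitely many real constants. We prove that the number of distinct functions of complexity at most $l$ is $\gamma^l e^{O(\log^2 l)}$ for a constant $\gamma>1$. We then ask how many of them are exactly representable by a ParFam-type network with $h$ hidden layers, allowing any width, any degrees, any real coefficients, and square roots. Up to polylogarithmic factors in the exponent and in the range of $h$, the proportion is $\exp(-l/h^2)$ for $1\le h\le\sqrt l$. Almost every function needs $\sqrt l$ layers, again up to polylogarithmic factors. The proofs are unconditional and do not require a classification of the identities between formulas.
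\end{abstract}

\section{Introduction}

Symbolic regression (SR) searches for a short formula that explains given data. To keep this search manageable, many methods limit how deeply unary functions may be nested. ParFam, introduced by Scholl, Bieker, Hauger, and Kutyniok \cite{parfam}, is a prominent example: it places a single hidden layer of base functions between two layers of rational functions. Its authors ask which proportion of the functions of a given complexity such an architecture can represent. They answer the corresponding question for expression trees, by comparing the number $c_l$ of trees without nested unary nodes to the number $d_l$ of all trees with $l$ internal nodes. They also point out that this count ignores equivalent trees.

The question for functions differs from the one for trees in two ways. First, functions have very different numbers of trees, and in the presence of identities such as $0\cdot f=0$, a random tree can be a poor model of a random function \cite{knr}. Second, representability cannot be read off from a tree. Both
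\[
\exp(x+e^x)/\exp(e^x)\qquad\text{and}\qquad \exp(\sin^2x+\cos^2x)
\]
are nested, but neither needs a second hidden layer. In general, a shallow representation may be far larger than the original formula and may use real constants that do not occur in it.

In this paper, we answer the question for functions, up to polylogarithmic factors in the exponent, for formulas built from arithmetic, $\exp$, and optionally $\sin$ and $\cos$. The answer extends from one hidden layer almost up to the depth of a typical function. In particular, unlimited algebraic simplification, width, and degree together reduce the nesting of a typical shortest formula by at most a polylogarithmic factor.

\paragraph{Our Contributions}
For every such dictionary, with a fixed number of variables and constant leaves, we prove the following:
\begin{enumerate}
\item The number of distinct functions of complexity at most $l$ has an exponential growth constant. In an averaged sense and up to polylogarithmic factors, it has the same correction $l^{-3/2}$ as the number of trees (Theorem~\ref{thm:count}).
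\item For $1\le h\le\sqrt l/\log^{C}l$, the proportion of these functions that $h$ hidden layers can represent is $\exp(-l/h^2)$, up to polylogarithmic factors in the exponent (Theorem~\ref{thm:fraction}). The case $h=1$ is ParFam.
\item Almost every function needs $\sqrt l$ hidden layers, and this many suffice, up to polylogarithmic factors (Theorem~\ref{thm:typical}).
\end{enumerate}

\paragraph{Related work}
\textbf{Expression trees} were counted by Lample and Charton \cite{lample}, in the analysis of ParFam \cite{parfam}, and with a depth restriction by Nomura et al.\ \cite{nomura}. The height of a random tree is classically of order $\sqrt l$ \cite{fo}. These results rest on explicit equations for generating functions, which are not available once equivalent trees are identified.

\textbf{Distinct functions} have been enumerated by computer at small complexities, with duplicates removed by simplification rules \cite{esr,morales}. Theoretical counts exist for arithmetic expressions in which no variable is repeated \cite{readonce}, and for Boolean formulas as the number of variables grows \cite{sw}. In our setting the number of variables is fixed, and we are not aware of an earlier proof even of the existence of a growth constant.

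The \textbf{nesting order} of an individual elementary function goes back to Liouville, see Ritt \cite{ritt48}. Our algebraic input is Ax's theorem \cite{ax}. The description of exponential functions as a group algebra that we derive from it is standard \cite{vdd}, and chains of elementary operations of the kind we use appear in Ritt's work on inverse functions \cite{ritt25}.

Our counting arguments adapt ideas from the theory of \textbf{lattice models}, where exact generating functions are also unavailable. These are concatenation and cutting arguments for lattice trees \cite{jvr}, Kesten's pattern theorem \cite{kesten}, and tree-graph and differential inequalities \cite{an,hs}. In those models, pieces interact by intersecting. Here they interact by cancelling, and the main work is to control this.

\section{Methods}

We first define the functions that we count and the networks that should represent them. Afterwards, we state the results and outline the argument. The complete proofs are in the appendix.

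\subsection{Formulas and Networks}

Fix $n\ge1$ and a \emph{dictionary} consisting of
\begin{itemize}
\item the leaves $x_1,\dots,x_n$ and a finite, possibly empty, set of real constants,
\item the binary operations $+,-,\cdot,/$,
\item a subset of the unary operations $\{\exp,\sin,\cos\}$ that contains $\exp$.
\end{itemize}
We only consider trees in which no denominator vanishes identically. As in \cite{parfam}, the \emph{size} of a tree is its number of internal nodes. Its \emph{height} is the largest number of unary nodes on a path from the root to a leaf.

Removing the zero sets of the denominators one after another shows that a tree defines a holomorphic function on a connected dense open subset of $\CC^n$, whose real points are dense in $\R^n$. Two trees define the \emph{same function} if they agree on a nonempty open subset of $\R^n$ or, equivalently, wherever both are defined. These functions form a field $\F$. The \emph{complexity} $|f|$ of $f\in\F$ is the size of a shortest tree for $f$, and we set
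\[
N_l=\#\{f\in\F: |f|\le l\}.
\]

A \emph{network with $h$ hidden layers} has finitely many units in each layer. A unit applies one of $\exp$, $\sin$, $\cos$, $\sqrt{|\cdot|}$ to a real rational function of $x$ and of the units in earlier layers. The output is a real rational function of $x$ and of all units. For $h=1$ this is the parametric family of ParFam,
\[
Q_{k+1}\bigl(x,g_1(Q_1(x)),\dots,g_k(Q_k(x))\bigr).
\]
We place no bound on the widths, the degrees, or the coefficients. We let $\depth(f)$ be the least $h\ge 0$ such that some network with $h$ hidden layers agrees with $f$ on a nonempty open subset of $\R^n$. Clearly $\depth(f)\le\height(T)$ for every tree $T$ of $f$. The expressivity of $h$ layers is
\[
p_l(h)=\frac{\#\{f\in\F:|f|\le l,\ \depth(f)\le h\}}{N_l}.
\]

\subsection{Expressivity}

Throughout, $C$ and $c$ denote positive constants that depend only on the dictionary and may change from line to line. We start with the size of the search space.

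\begin{theorem}\label{thm:count}
There are constants $\gamma>1$ and $C$ such that, for all large $l$,
\begin{equation}\label{eq:growth}
\gamma^l e^{-C\log^2l}\le N_l\le\gamma^{l+3}
\end{equation}
and
\begin{equation}\label{eq:average}
\frac{\sqrt l}{\log^Cl}\le\sum_{j=1}^l j\,(N_j-N_{j-1})\,\gamma^{-j}\le\sqrt l\,\log^Cl .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:count}. Estimate \eqref{eq:average} is an averaged form of the law $\gamma^jj^{-3/2}$ for the number of functions of complexity exactly $j$. Our main result concerns $p_l(h)$.

\begin{theorem}\label{thm:fraction}
There is a constant $C$ such that, for all large $l$ and all integers $1\le h\le\sqrt l/\log^Cl$,
\[
\exp\Bigl(-\frac{l\,\log^Cl}{h^2}\Bigr)\le p_l(h)\le\exp\Bigl(-\frac{l}{h^2\log^Cl}\Bigr).
\]
\end{theorem}

In particular, ParFam represents at most a proportion $\exp(-l/\log^Cl)$ of these functions, however its degrees, its width, and its coefficients are chosen. The range of $h$ cannot be enlarged substantially, as the next theorem shows.

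\begin{theorem}\label{thm:typical}
There is a constant $C$ such that, for all large $l$, all but a proportion $e^{-\log^2l}$ of the functions $f$ with $|f|\le l$ satisfy
\[
\frac{\sqrt l}{\log^Cl}\le\depth(f)\le\height(T)\le\sqrt l\,\log^Cl
\]
for every shortest tree $T$ of $f$.
\end{theorem}

If the shallow representation is itself required to be a tree of size at most $l$, the logarithms disappear for fixed $h$. For $h=1$, this is the direct counterpart for functions of the ratio $c_l/d_l$.

\begin{corollary}\label{cor:trees}
Fix $h\ge1$, and let $N_l^{(h)}$ be the number of functions that have a tree of size at most $l$ and height at most $h$. There is $q<1$ such that $N_l^{(h)}/N_l\le q^l$ for all large $l$.
\end{corollary}

These three statements are proven in Appendix~\ref{app:depth}.

\subsection{Idea of the Proof}

We cut trees into \emph{contexts}, i.e., maps given by a tree with one hole. The number of unary nodes above the hole is the \emph{rank}. A rigidity lemma shows that the rank depends only on the map, and that two contexts glued along $\exp\circ\exp$ can be recovered from the result and the position of the joint. If an object of complexity $j$ receives the weight $\gamma^{-j}$, it follows that the contexts of any given rank have bounded total weight.

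Marking $m$ nodes in a tree cuts it into at most $2m$ contexts and $m$ subtrees. There are roughly $(l/m)^m$ markings. If all ranks are at most $h$, the possible pieces have total weight at most $(Ch^2)^m$. Choosing $m$ of order $l/h^2$ explains the exponent in Theorem~\ref{thm:fraction}.

A shallow function may, however, have a tall shortest tree. We show that everything below its top $h$ unary levels must then be algebraically redundant. On the other hand, a long context typically contains a rare transcendental marker, and a redundant marker has to be repeated in another part of the tree. Such repetitions have small weight, so that cancellations only replace $h$ by $h+\log^Cl$. The upper bound on the typical height follows from a differential inequality for the generating function of contexts.

\section{Discussion and Conclusion}

For the dictionaries considered here, the exponents $3/2$ and $1/2$ that govern the number and the height of expression trees persist when equal functions are identified. The exponent $1/2$ persists even when height is replaced by the least depth of any representing network. Thus, the loss of expressivity caused by a nesting limit is a property of the functions and is not an effect of counting syntax.

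\paragraph{Limitations}
Square roots are allowed in the networks but not in the formulas that we count, and logarithms are allowed in neither. We do not compute $\gamma$, and we obtain the exponent $3/2$ only on average. For fixed $h$, Theorem~\ref{thm:fraction} leaves open whether $p_l(h)$ is exponentially small. The results are asymptotic, concern exact representation, and weigh all functions equally. They are therefore consistent with the good performance of shallow architectures on short physical laws.

\paragraph{Future Work}
Natural next steps are to remove the logarithmic factors, to count formulas containing roots and logarithms, and to count parametric families with free constants.

\begin{thebibliography}{99}
\bibitem{an} M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.} 36, 1984.
\bibitem{ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93:252--268, 1971.
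\bibitem{esr} D. J. Bartlett, H. Desmond, and P. G. Ferreira. Exhaustive symbolic regression. arXiv:2211.11461, 2022.
\bibitem{readonce} \emph{Counting arithmetic expressions in $n$ distinct variables up to relabeling.} arXiv:2612.13396, 2026.
\bibitem{vdd} L. van den Dries. Exponential rings, exponential polynomials and exponential functions. \emph{Pacific J. Math.} 113, 1984.
\bibitem{fo} P. Flajolet and A. Odlyzko. The average height of binary trees and other simple trees. \emph{J. Comput. System Sci.} 25, 1982.
\bibitem{hs} T. Hara and G. Slade. On the upper critical dimension of lattice trees and lattice animals. \emph{J. Stat. Phys.} 59, 1990.
\bibitem{jvr} E. J. Janse van Rensburg. On the number of trees in $\mathbb Z^d$. \emph{J. Phys. A} 25, 1992.
\bibitem{kesten} H. Kesten. On the number of self-avoiding walks. \emph{J. Math. Phys.} 4, 1963.
\bibitem{knr} F. Koechlin, C. Nicaud, and P. Rotondo. Uniform random expressions lack expressivity. In \emph{MFCS}, 2019.
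\bibitem{lample} G. Lample and F. Charton. Deep learning for symbolic mathematics. In \emph{ICLR}, 2020.
\bibitem{morales} G. Morales and A. Ek\'art. Exhaustive canonical skeletons generation: a formal dataset for decomposable symbolic regression. arXiv:2610.20108, 2026.
\bibitem{nomura} M. Nomura, R. Hamano, and I. Ono. On the generalization bounds of symbolic regression with genetic programming. arXiv:2604.17402, 2026.
\bibitem{ritt25} J. F. Ritt. Elementary functions and their inverses. \emph{Trans. Amer. Math. Soc.} 27, 1925.
\bibitem{ritt48} J. F. Ritt. \emph{Integration in Finite Terms.} Columbia University Press, 1948.
\bibitem{sw} P. Savick\'y and A. R. Woods. The number of Boolean functions computed by formulas of a given size. \emph{Random Structures Algorithms} 13, 1998.
\bibitem{parfam} P. Scholl, K. Bieker, H. Hauger, and G. Kutyniok. ParFam -- (Neural guided) symbolic regression via continuous global optimization. arXiv:2310.05537, 2023.
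\end{thebibliography}

\appendix

\section{Algebraic preliminaries}

Let $\E\supseteq\F$ be the field of functions defined by trees with arbitrary complex constants. A \emph{space} is a $\Q$-linear subspace $\Lambda\subseteq\E$ that contains $\CC$. We write $\dim\Lambda$ for $\dim_\Q(\Lambda/\CC)$ and set
\[
K(\Lambda)=\CC(x)(e^\lambda:\lambda\in\Lambda),\qquad \E_{-1}=\CC,\qquad \E_j=K(\E_{j-1}).
\]
The fields $\E_j$ increase and exhaust $\E$. A space is \emph{closed} if $\Lambda\subseteq K(\Lambda)$. Sums of closed spaces are closed.

The \emph{exponent} of $\exp(a)$ is $a$, and the exponent of $\sin(a)$ or $\cos(a)$ is $\mathrm ia$. The exponents of the unary nodes of a tree span, together with $\CC$, a closed space whose field contains the values of all nodes. For each $f\in\F$ we fix a shortest tree $T_f$ and call its space $\Lambda_f$. Then $f\in K(\Lambda_f)$ and $\dim\Lambda_f\le|f|$.

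\subsection{Independence of exponentials}

We use one external result, Ax's theorem \cite[Theorem 3]{ax}: if $\lambda_1,\dots,\lambda_d$ are holomorphic on a ball in $\CC^n$ and $\Q$-linearly independent modulo $\CC$, then
\[
\operatorname{trdeg}_\CC\CC(\lambda_1,\dots,\lambda_d,e^{\lambda_1},\dots,e^{\lambda_d})\ge d+\rank(\partial\lambda_i/\partial x_j).
\]
It has the following consequence.
\begin{quote}
(Ax) If, in addition, every $\lambda_i$ is algebraic over $\CC(x,e^{\lambda_1},\dots,e^{\lambda_d})$, then $e^{\lambda_1},\dots,e^{\lambda_d}$ are algebraically independent over $\CC(x)$.
\end{quote}
Indeed, extend the $\lambda_i$ by $d'$ coordinates to a basis, modulo $\CC$, of the span of all $\lambda_i$ and $x_j$. The Jacobian now has rank $n$, so the transcendence degree is at least $d+d'+n$. Dropping the $d'$ new exponentials leaves at least $d+n$.

\begin{lemma}\label{lem:indep}
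\begin{enumerate}
\item[(a)] Exponentials of elements of $\E$ that are distinct modulo $\CC$ are linearly independent over $\CC(x)$.
\item[(b)] For every space $\Lambda$, each element of $\E\setminus K(\Lambda)$ is transcendental over $K(\Lambda)$.
\item[(c)] If $g\in\{\exp,\sin,\cos\}$, $a\in\E$, and $g(a)\in K(\Lambda)$, then the exponent of $g(a)$ lies in $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every finite subset of $\E$ lies in a closed space of finite dimension. By (Ax), exponentials of elements that are $\Q$-linearly independent modulo $\CC$ are therefore algebraically independent over $\CC(x)$. Finitely many exponentials as in (a) are constant multiples of distinct Laurent monomials in such independent elements, which proves (a). Moreover, if $\mu_1,\dots,\mu_k$ are independent modulo $\Lambda$, then their exponentials are algebraically independent over $K(\Lambda)$. Every element of $\E$ lies in a purely transcendental extension $K(\Lambda)(e^{\mu_1},\dots,e^{\mu_k})$ of this kind, which proves (b). In (c), if $\lambda$ is the exponent, then $e^\lambda$ is algebraic over $K(\Lambda)$, and hence $\lambda\in\Lambda$.
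\end{proof}

\begin{lemma}\label{lem:network}
If $f\in\F$ and $\depth(f)\le h$, then $f\in\E_h$.
\end{lemma}

\begin{proof}
Take a network for $f$. After shrinking the open set, every radicand is identically zero or has constant sign, so all units extend holomorphically to a complex ball. We shrink this ball whenever necessary. Let $S_j$ be the $\Q$-span of $\CC$ and the exponents in the first $j$ layers, and let $L_j=\CC(x)(e^\lambda:\lambda\in S_j)$. Then $f$ is algebraic over $L_h$, and the elements of $S_j$ are algebraic over $L_{j-1}$.

We show by induction that any $u\in\E$ which is algebraic over $L_j$ lies in $\E_j$. For $j=0$ this is Lemma~\ref{lem:indep}(b). For $j\ge1$, choose a closed space $\Lambda$ of finite dimension with $u\in K(\Lambda)$. Write $u$ as a rational function over $K(\Lambda\cap S_j)$ in $e^{\mu_1},\dots,e^{\mu_k}$, where the $\mu_i\in\Lambda$ are independent modulo $\Lambda\cap S_j$, and thus modulo $S_j$. By (Ax), applied to a basis of $\Lambda+S_j$, these exponentials are algebraically independent over $L_j$. The rational function is therefore constant, and $u\in K(\Lambda\cap S_j)$. By induction, $\Lambda\cap S_j\subseteq\E_{j-1}$.
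\end{proof}

\subsection{Markers}

Set $\Gamma=\exp\circ\exp$. A \emph{tag} is a nonconstant function $u\in\F$, and its \emph{marker} is $\hat u=\Gamma(\Gamma(u))$. The tag $u$ is \emph{fresh} for a space $\Lambda$ if $\Gamma(u)\notin\Lambda$.

\begin{lemma}\label{lem:marker}
\begin{enumerate}
\item[(a)] The constant $1$ and the functions $\Gamma(u)$, for all tags $u$, are linearly independent over $\CC$. Hence at most $\dim\Lambda$ tags are not fresh for $\Lambda$.
\item[(b)] If $u$ is fresh for each of the closed spaces $\Lambda_1,\dots,\Lambda_k$, then $\hat u\notin K(\Lambda_1+\dots+\Lambda_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u\ne u'$ be tags. Then $e^u$ is not constant, and neither is $e^u-e^{u'}$. The latter is immediate if $u-u'$ is a real constant, and follows from Lemma~\ref{lem:indep}(a) otherwise. Now apply Lemma~\ref{lem:indep}(a) to $0$ and the functions $e^u$.

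(b) By Lemma~\ref{lem:indep}(a), every $\Q$-linear map $\varphi:\E\to\Q$ that vanishes on $\CC$ defines a derivation of $\E$ over $\CC(x)$ through $D_\varphi e^\lambda=\varphi(\lambda)e^\lambda$. These derivations commute. Let $\tau=\Gamma(u)$ and suppose that the claim fails. By Lemma~\ref{lem:indep}(c), $e^\tau=\lambda_1+\dots+\lambda_k$ with $\lambda_i\in\Lambda_i\subseteq K(\Lambda_i)$. Choose $\varphi_i$ vanishing on $\Lambda_i$ with $\varphi_i(\tau)=1$. Then $D_{\varphi_1}\cdots D_{\varphi_k}$ annihilates every $\lambda_i$ and fixes $e^\tau$, a contradiction.
\end{proof}

\section{Contexts}

A \emph{context tree} is a tree in which one leaf is a hole $y$. The path from the root to the hole is its \emph{spine}. We require the subtrees off the spine to define functions, which must be nonzero when they are attached to a multiplication or a division. A binary node of the spine then acts on $\F\cup\{\infty\}$ as an invertible M\"obius map. A unary node acts on $\F$ and is undefined at $\infty$. Thus the tree gives a \emph{word}
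\[
W=M_r\,g_r\,M_{r-1}\cdots M_1\,g_1\,M_0,
\]
with unary \emph{letters} $g_j$ and M\"obius maps $M_j$ over $\F$, the \emph{links}. Juxtaposition denotes composition. We write $W_j=M_{j-1}g_{j-1}\cdots g_1M_0$ for the part that feeds the $j$-th letter. The word is \emph{over $\Lambda$} if its links have coefficients in $\F\cap K(\Lambda)$.

A \emph{context} $H$ is a partial map of $\F\cup\{\infty\}$ defined in this way, and $|H|$ is the least size of a tree for it. Every word defines a context, and $|HH'|\le|H|+|H'|$. We fix a shortest tree for each $H$ and let $\Lambda_H$ be the space spanned by $\CC$ and the exponents off its spine. This space is closed, $\dim\Lambda_H\le|H|$, and $H$ has a word over $\Lambda_H$. With the convention $|\infty|=0$, we have
\begin{equation}\label{eq:eval}
|H(a)|\le|H|+|a|\qquad\text{whenever }H(a)\in\F.
\end{equation}
Indeed, if $\infty$ appears on the spine, then the node above its highest appearance has the value $0$, and its subtree can be replaced by $x_1-x_1$.

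\subsection{Rigidity}

\begin{lemma}\label{lem:climb}
Let $\Lambda$ be closed, let $W$ be a word over $\Lambda$ with $r$ letters, and let $t\in\F\setminus K(\Lambda)$. Then $W(t)$ is defined, it and all intermediate values lie in $\F\setminus K(\Lambda)$, and $W(t)\notin\E_r$.
\end{lemma}

\begin{proof}
Let $L_j=K(\Lambda+\E_{j-1})$, so that $L_0=K(\Lambda)$ and $\Lambda+\E_j\subseteq L_j$. Each link permutes $L_j\cup\{\infty\}$ and hence preserves $\F\setminus L_j$. If $a\notin L_j$, then $g(a)\notin L_{j+1}$ for every letter $g$, by Lemma~\ref{lem:indep}(c). So the value after $j$ letters lies outside $L_j$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $W,W'$ be words over a closed space $\Lambda$, and suppose that $W(t)=W'(t)$ for one $t\in\F\setminus K(\Lambda)$. Then they have the same number of letters and define the same context. For each $j$, we have $g_j=\exp$ if and only if $g'_j=\exp$, and
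\[
W'_j=\varepsilon_jW_j+b_j\qquad\text{with }\varepsilon_j=\pm1,\quad b_j\in\F\cap K(\Lambda).
\]
If $g_j=\exp$, then $b_j\in\Lambda$.
\end{lemma}

\begin{proof}
Let the words have $r\le r'$ letters. We use induction on $r$. If $r=0$, then $t$ is fixed by all powers of $M_0^{-1}W'$. Lemma~\ref{lem:climb} gives $t\notin\E_{kr'}$ for all $k$, so $r'=0$. Since $t$ is transcendental over $K(\Lambda)$, we obtain $M_0=M'_0$.

Let $r\ge1$, and let $g,g'$ be the outermost letters. Their arguments $a=W_r(t)$ and $a'=W'_{r'}(t)$ satisfy $g'(a')=M(g(a))$, where $M=(M'_{r'})^{-1}M_r$. The exponents $\lambda,\lambda'$ of $g(a),g'(a')$ lie outside $\Lambda$ by Lemma~\ref{lem:climb}. Since $g'(a')\in K(\Lambda+\Q\lambda)$, Lemma~\ref{lem:indep}(c) gives
\[
\lambda'=\tfrac pq\lambda+\beta\qquad\text{with integers }p\ne0,\ q\ge1\text{ and }\beta\in\Lambda.
\]
Thus $g(a)$ and $g'(a')$ are rational functions over $K(\Lambda)$ of the transcendental element $\xi=e^{\lambda/q}$. Their local degrees at $\xi=0$ are $q$ and $|p|$. The total degree equals this local degree for $\exp$, and is twice as large for $\sin$ and $\cos$. Composition with $M$ preserves both degrees. Hence $\varepsilon=p/q=\pm1$, and $g=\exp$ if and only if $g'=\exp$.

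It follows that $a'=A(a)$ for $A(y)=\varepsilon y+b$, where $b=\beta$ or $b=\beta/\mathrm i$, and $b=a'-\varepsilon a\in\F$. The equation $g'(A(a))=M(g(a))$ is an identity of rational functions in $e^\lambda$. Substituting $e^y$ or $e^{\mathrm iy}$ for $e^\lambda$ shows that $g'A=Mg$ as partial maps. The induction hypothesis applies to $AW_r$ and $W'_{r'}$. It gives $r=r'$, $W'_r=AW_r$, and the claims for $j<r$. Finally, $W'=M'_rg'AW_r=M'_rMgW_r=W$.
\end{proof}

Any finitely many words are over a common closed space $\Lambda$ of finite dimension, and $\F\not\subseteq K(\Lambda)$ by Lemma~\ref{lem:marker}. So Lemma~\ref{lem:rigid} applies to any two words of the same context $H$. In particular, their number of letters is an invariant, which we call $\rank H$.

Suppose that $W$ and $W'$ define the same context, that $g_j=g_{j+1}=\exp$, and that $M_j(y)=uy$. Then
\begin{equation}\label{eq:link}
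M'_j(\xi)=\varepsilon_{j+1}\,u\,(e^{-b_j}\xi)^{\varepsilon_j}+b_{j+1},
\end{equation}
because both sides are M\"obius maps over $K(\Lambda)$ that agree at the transcendental element $\xi=\exp W'_j(t)$. Consequently,
\begin{equation}\label{eq:read}
b_{j+1}\in\{M'_j(0),M'_j(\infty)\}\qquad\text{and}\qquad u\,e^{-\varepsilon_jb_j}=\pm\bigl(M'_j(1)-b_{j+1}\bigr).
\end{equation}

\subsection{Gluing}

For $u\in\F\setminus\{0\}$, let $\Pi_u(y)=\Gamma(u\cdot\Gamma(y))$. This context has rank $4$ and complexity at most $|u|+5$. We say that $u$ \emph{occurs in $H$ at position $i$} if $H=H_1\Pi_uH_2$ for contexts $H_1,H_2$ with $\rank H_2=i$.

\begin{lemma}\label{lem:glue}
\begin{enumerate}
\item[(a)] The context $H_1\Gamma H_2$ and the number $\rank H_2$ determine $H_1$ and $H_2$. Likewise, $H_1\Pi_uH_2$ and $\rank H_2$ determine $H_1$, $u$, and $H_2$.
\item[(b)] The sum of $|u|$ over all pairs $(u,i)$ such that $u$ occurs in $H$ at position $i$ is at most $C|H|$.
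\item[(c)] If $H_1\Pi_uH_2=H'_1\Gamma H'_2$ and $\rank H'_2\ge\rank H_2+4$, then $H'_2=B\Pi_uH_2$ for a context $B$ that has a word over $\Lambda_{H_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Compare two decompositions $H_1\Gamma H_2=H_1'\Gamma H_2'$ with inner rank $j-1$. In \eqref{eq:link} we have $u=1$ and $M'_j(\xi)=\xi$. Hence $\varepsilon_j=1$ and $e^{b_j}=\pm1$, so $b_j=0$ because $b_j$ is real. This means $H_2=H'_2$. The contexts $H_1$ and $H'_1$ now agree at $\Gamma(H_2(t))\notin K(\Lambda)$, so they coincide by Lemma~\ref{lem:rigid}. The second statement follows by applying the first one twice.

(b) Let $W'$ be the word of a shortest tree for $H$. Let $s_j$ be the number of internal nodes that make up its $j$-th link, including those off the spine. By \eqref{eq:eval}, the finite values among $M'_j(0)$, $M'_j(1)$, $M'_j(\infty)$ have complexity at most $s_j+1$. If $u$ occurs at position $i$, apply \eqref{eq:read} first to the identity link $j=i+1$ and then to the link $j=i+2$ of $H_1\Pi_uH_2$. This gives $|b_{i+2}|\le s_{i+1}+1$ and $|u|\le s_{i+1}+2s_{i+2}+C$. By (a) there is at most one $u$ per position, and there are at most $\rank H\le|H|$ positions.

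(c) Let $W$ be a word obtained from the right-hand side. Let $W'$ be obtained from the left-hand side, using a word over $\Lambda_{H_1}$ for $H_1$. For $j=\rank H'_2+1$, the link $M_j$ is the identity and the link $M'_j$ belongs to $H_1$. By \eqref{eq:read}, $e^{b_j}\in K(\Lambda_{H_1})$, and hence $b_j\in\Lambda_{H_1}\subseteq K(\Lambda_{H_1})$. Now $H'_2=W_j=\varepsilon_j(W'_j-b_j)$, and $W'_j$ consists of $\Pi_uH_2$ followed by a part of the word of $H_1$.
\end{proof}

We say that $f\in\F$ \emph{carries} the tag $u$ if $f\notin K(\Lambda_1+\dots+\Lambda_k)$ whenever $u$ is fresh for each of the closed spaces $\Lambda_1,\dots,\Lambda_k$.

\begin{lemma}\label{lem:plug}
\begin{enumerate}
\item[(a)] If $W$ is a word over a finite sum of closed spaces, for each of which $u$ is fresh, then $W(\hat u)$ carries $u$.
\item[(b)] For each $f\in\F$, there are at most $|f|$ pairs $(H,u)$ such that $u$ is fresh for $\Lambda_H$ and $H(\hat u)=f$.
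\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemmas~\ref{lem:marker}(b) and~\ref{lem:climb} to the sum of all spaces involved. In (b), $f$ carries $u$ by (a). So $u$ is not fresh for $\Lambda_f$, which leaves at most $|f|$ possibilities. If $(H,u)$ and $(H',u)$ are two such pairs, then $\hat u\notin K(\Lambda_H+\Lambda_{H'})$, and Lemma~\ref{lem:rigid} gives $H=H'$.
\end{proof}

\section{The number of functions}\label{app:count}

\subsection{Weights}

Starting from $x_1$ and applying $y\mapsto x_1y$ or $y\mapsto x_1y+x_1$ a total of $j$ times gives $2^j$ polynomial tags of complexity at most $2j$. Since the number of trees grows at most exponentially,
\[
\gamma=\limsup_{l\to\infty}N_l^{1/l}
\]
lies in $[\sqrt2,\infty)$. Set $\rho=1/\gamma$. The \emph{weight} of a function or context of complexity $j$ is $\rho^j$. Weights are multiplied over tuples and added over sets. Let $G_l$ be the number of contexts of complexity at most $l$, and define
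\[
G(z)=\sum_Hz^{|H|},\qquad w_r(z)=\sum_{\rank H=r}z^{|H|},\qquad \chi(l)=\sum_{|H|\le l}\rho^{|H|}.
\]

The map that sends $f$ to the context $y+f$ is injective. Conversely, among $l+1$ polynomial tags of complexity $O(\log l)$, one is fresh for any given $\Lambda_H$ with $|H|\le l$. By Lemma~\ref{lem:plug}(b), for large $l$,
\begin{equation}\label{eq:compare}
N_l\le G_{l+1}\qquad\text{and}\qquad G_l\le 2l\,N_{l+\lceil C\log l\rceil}.
\end{equation}
In particular, $G(z)<\infty$ for $0<z<\rho$. By Lemma~\ref{lem:glue}(a), distinct $k$-tuples of contexts of rank $r$ give distinct contexts $H_1\Gamma H_2\Gamma\cdots\Gamma H_k$. Hence $(z^2w_r(z))^k\le G(z)$ for all $k$, and so $z^2w_r(z)\le1$. Letting $z$ increase to $\rho$ yields
\begin{equation}\label{eq:weights}
w_r(\rho)\le\gamma^2,\qquad \chi(l)\le(l+1)\gamma^2,\qquad \sum_{f\in\F}\rho^{|f|}\le\gamma\,w_0(\rho)\le\gamma^3 .
\end{equation}

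\subsection{Codes}

In a shortest tree, no multiplication or division has a child of value $0$, since that child would be a shorter tree for its parent. Let $T$ be a tree for $f$ with this property, and mark $m\ge1$ of its nodes. A \emph{fork} is a binary node that has marks in the subtrees of both children. The marks and forks, ordered by ancestry, form a plane tree with at most $2m-1$ vertices, in which exactly the forks have two children. The \emph{skeleton} is this plane tree, together with the set of marked vertices and the operations at the forks. There are at most $C^m$ skeletons.

To each vertex we attach a context, cut out of $T$ with the hole at that vertex. For the top vertex, it extends up to the root of $T$. Otherwise it extends up to the parent vertex, which is excluded if it is a fork and included if it is not. To each leaf of the skeleton we also attach its value. These contexts and values are the \emph{pieces}, and together with the skeleton they form the \emph{code}. The code determines $f$ and the values of the marked nodes. The pieces come from disjoint sets of internal nodes, so their complexities add up to at most the size of $T$.

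We use two kinds of markings.

\paragraph{Evenly spaced marks}
Let $s\ge1$ and let $T$ have size at most $l$. Going upwards, mark a node as soon as its subtree has at least $s$ internal nodes outside the subtrees of earlier marks. Mark the root in any case. There are at most $l/s+1$ marks, and each of them is the nearest mark at or above at most $2s-1$ internal nodes. So there are at most $3(l/s+1)$ pieces, each of size at most $2s-1$. Identifying a value $a$ with the context $y+a$, we obtain, for $\rho\le z<1$,
\begin{equation}\label{eq:even}
N_l\,z^l\le\Bigl(C\sum_{|H|\le2s}z^{|H|}\Bigr)^{3(l/s+1)}.
\end{equation}

\paragraph{Marks with distinct values}
Let $V(f)$ be the number of distinct values of the nodes of $T_f$. Listing these values in the order of their first appearance in a bottom-up traversal gives a straight-line program with $V(f)$ lines that contains $f$. So at most $(Cv^2)^v$ functions have $V(f)\le v$. For $v_l=\lfloor cl/\log l\rfloor$ with $c$ small, and for large $l$,
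\begin{equation}\label{eq:few}
\#\{f:V(f)<v_l\}\le\gamma^{l/2}.
\end{equation}
Choose one node of $T_f$ for each value, and mark $m$ of the chosen nodes. Different pairs of a function and a marking give different codes. By \eqref{eq:weights},
\begin{equation}\label{eq:moment}
\sum_{|f|\le l}\rho^{|f|}\binom{V(f)}m\le\bigl(C\chi(l)^2\bigr)^m .
\end{equation}

\subsection{Growth and the supply of tags}

\begin{lemma}\label{lem:tags}
The bounds \eqref{eq:growth} hold. Moreover, there is a constant $C_0$ with the following property. For every large $l$, there are an integer $k=O(\log l)$ and a set $\cU$ of tags of complexity at most $k$ such that
\[
\#\cU\ge l^{20}\qquad\text{and}\qquad \rho^k\,\#\cU\ge\sigma:=\log^{-C_0}l .
\]
\end{lemma}

\begin{proof}
The upper bound in \eqref{eq:growth} follows from \eqref{eq:weights}. Let $s$ be large and $z=\rho s^{12/s}$. Taking $l$-th roots in \eqref{eq:even} and passing to the upper limit gives $\sum_{|H|\le2s}z^{|H|}\ge s^4/C$. The contexts with $|H|\le s/6$ contribute at most $s^2\chi(s)=O(s^3)$. Hence the contexts of some single complexity $j\in(s/6,2s]$ contribute at least $1$, so that
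\begin{equation}\label{eq:window}
G_j\rho^j\ge s^{-24}\qquad\text{for some }j\in(s/6,2s].
\end{equation}
Take $s=\lfloor l/4\rfloor$. By Lemma~\ref{lem:glue}(a), $G_l\ge G_jG_{l-j-2}/(l+1)$. Thus $G_l\rho^l\ge l^{-C}G_{l'}\rho^{l'}$ for some $0\le l'\le(1-c)l$. After $O(\log l)$ such steps the index is bounded, which gives $G_l\rho^l\ge e^{-C\log^2l}$. Now \eqref{eq:compare} yields the lower bound in \eqref{eq:growth}.

For the tags, take $s=\lceil C'\log l\rceil$ with $C'$ a large constant. By \eqref{eq:window} and \eqref{eq:compare}, there is $k$ with $s/6<k=O(s)$ and $N_{k-1}\rho^k\ge s^{-C}$. Any finite set of functions yields at least half as many tags: either keep its nonconstant members, or add $x_1$ to its constant members. This gives a set $\cU$ with $\rho^k\#\cU\ge\sigma$. If $C'$ is large enough, then $\#\cU\ge\sigma\gamma^{s/6}\ge l^{20}$.
\end{proof}

From now on, $\cU$, $k$, and $\sigma$ are those of Lemma~\ref{lem:tags} for the given $l$.

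\begin{lemma}\label{lem:diff}
For large $l$, it holds that $G(\rho e^{-1/l})\le C\sqrt{l/\sigma}$.
\end{lemma}

\begin{proof}
Let $z=\rho e^{-\theta}$ with $1/(2l)\le\theta\le1/l$. By Lemma~\ref{lem:glue}(a) and (b),
\[
zG'(z)=\sum_H|H|z^{|H|}\ge c\sum_{H_1,H_2}\sum_{u\ne0}|u|\,z^{|H_1|+|u|+|H_2|+5}\ge c\,G(z)^2\sum_{u\ne0}|u|z^{|u|}.
\]
If $|H|\le l^2$, then at least half of the tags in $\cU$ are fresh for $\Lambda_H$, and the resulting functions $H(\hat u)$ are nonzero by Lemma~\ref{lem:plug}(a). Lemma~\ref{lem:plug}(b) therefore gives
\begin{equation}\label{eq:first}
\sum_{f\ne0}|f|z^{|f|}\ge\tfrac12\,\#\cU\,z^{k+4}\sum_{|H|\le l^2}z^{|H|}\ge c\,\sigma\,G(z).
\end{equation}
In the last step we used $\theta k=o(1)$, $G(z)\ge1$, and the fact that the terms with $|H|>l^2$ sum to $o(1)$ by \eqref{eq:weights}. Hence
\[
\frac{d}{d\theta}\,G(\rho e^{-\theta})^{-2}=\frac{2zG'(z)}{G(z)^3}\ge c\,\sigma .
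\]
Integrating over $[1/(2l),1/l]$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\begin{proof}
It remains to estimate $S(l)=\sum_{|f|\le l}|f|\rho^{|f|}$. By \eqref{eq:few}, the functions with $V(f)<v_{|f|}$ contribute $O(1)$. So \eqref{eq:moment} with $m=1$ gives an upper bound for $S(l)$. A code with one mark consists of only one context and one value, which sharpens this bound to
\[
S(l)\le C+C\log l\sum_{|f|\le l}V(f)\rho^{|f|}\le C\chi(l)\log l .
\]
Since $\chi(l)\le e\,G(\rho e^{-1/l})$, Lemma~\ref{lem:diff} proves the upper bound in \eqref{eq:average}.

For the lower bound, apply \eqref{eq:moment} with $m=\lceil\log^2l\rceil$. By \eqref{eq:growth} and \eqref{eq:few}, its left-hand side is at least $e^{-Cm}(v_l/m)^m$. Hence $\chi(l)^2\ge cl/\log^3l$. As in \eqref{eq:first}, Lemma~\ref{lem:plug}(b) gives $S(2l)\ge S(l+k+4)\ge c\sigma\chi(l)$. Since $S$ is nondecreasing, this completes the proof.
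\end{proof}

\section{The number of layers}\label{app:depth}

\subsection{Tall trees are rare}

\begin{lemma}\label{lem:tall}
There is a constant $C_1>0$ such that, for large $l$, at most a proportion $e^{-\log^3l}$ of the functions with $|f|\le l$ have a shortest tree of height greater than $\sqrt l\log^{C_1}l$.
\end{lemma}

\begin{proof}
Let $z=\rho e^{-1/l}$. There is $1\le r\le\lceil2G(z)\rceil$ with $w_r(z)\le1/2$. Cutting a shortest context tree along its spine shows that $w_{Jr}(z)\le w_r(z)^J\le2^{-J}$ for every $J\ge1$. If $|f|\le l$ and some shortest tree for $f$ has height at least $Jr$, then $f=H(a)$ with $\rank H=Jr$ and $|H|+|a|\le l$. By \eqref{eq:weights}, there are at most $z^{-l}2^{-J}\gamma^3$ such functions. Take $J=\lceil\log^4l\rceil$ and use \eqref{eq:growth} and Lemma~\ref{lem:diff}.
\end{proof}

\subsection{Long contexts contain rare markers}

Fix a large $l$. A tag $u\in\cU$ is \emph{rare} if the contexts of complexity at most $l$ in which $\hat u$ occurs have total weight at most $l^{-10}$. At most $l$ markers occur in each such context, and distinct tags have distinct markers. So at most $l^{11}\chi(l)=O(l^{12})$ tags in $\cU$ are not rare.

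Let $a\in\F$ with $|a|\le l$, and let $B$ be a context with $|B|\le l$ and $B(a)\in\F$. We call $B$ \emph{$a$-rich} if there is a rare tag $u$ such that $\hat u$ occurs in $B$ and $B(a)$ carries $u$. Otherwise we call $B$ \emph{$a$-poor}. Set $\eta=(8\gamma^2)^{-4}$.

\begin{lemma}\label{lem:poor}
There is an integer $R\le C/\sigma$ with the following property. For every $a\in\F$ with $|a|\le l$, there is $r(a)\in\{1,\dots,R\}$ such that the $a$-poor contexts of rank $r(a)$ have total weight at most $\eta$.
\end{lemma}

\begin{proof}
Let $P$ be the total weight of the $a$-poor contexts with rank in $\{1,\dots,R\}$. Consider the triples $(H_1,u,H_2)$ in which $H_1$ and $H_2$ are such contexts and $u$ is a rare tag that is fresh for both $\Lambda_{H_1}$ and $\Lambda_q$, where $q=\Gamma(H_2(a))$. Since $|q|\le2l+2$, at least half of $\cU$ qualifies for each pair $H_1,H_2$. Map the triple to $H_1\Pi_{\hat u}H_2$. This context has rank at most $2R+4$ and complexity at most $|H_1|+|H_2|+k+9$.

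Suppose that $(H'_1,u',H'_2)$ has the same image. If $\rank H'_2=\rank H_2$, the two triples coincide by Lemma~\ref{lem:glue}(a). If $\rank H'_2\ge\rank H_2+4$, then Lemma~\ref{lem:glue}(c) gives $H'_2=B\Pi_{\hat u}H_2$, where $B$ has a word over $\Lambda_{H_1}$. So $\hat u$ occurs in $H'_2$. Furthermore,
\[
H'_2(a)=B(\Gamma(q\cdot\hat u))
\]
is the value at $\hat u$ of a word over $\Lambda_{H_1}+\Lambda_q$, and it carries $u$ by Lemma~\ref{lem:plug}(a). Hence $H'_2$ is $a$-rich, a contradiction.

Every context therefore has at most four preimages. By \eqref{eq:weights},
\[
\tfrac12\,\sigma\rho^9P^2\le4(2R+5)\gamma^2 .
\]
Thus $P\le C\sqrt{R/\sigma}$. This is at most $\eta R$ once $R$ is a sufficiently large constant multiple of $1/\sigma$, and then one of the $R$ ranks has weight at most $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fraction}}

\begin{proof}[Proof of the upper bound]
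Let $\mathcal A$ be the set of functions $f$ with $|f|\le l$, $\depth(f)\le h$, and $V(f)\ge v_l$. By Lemma~\ref{lem:network}, $\mathcal A\subseteq\E_h$. For $f\in\mathcal A$ and $1\le m\le v_l$, consider the codes of $T_f$ with $m$ marks of distinct values, as in \eqref{eq:moment}.

\emph{Step 1: refining the code.} We cut each context of the code further, working in $T_f$ from the hole upwards. As long as the remaining part has rank at least $h+R$, let $a$ be the value of the node at its hole, and split off its lowest part of rank $r(a)$. We call the parts split off \emph{blocks}, and the final remainder the \emph{head}. Every head has rank less than $h+R$, and every block has at least $h$ unary nodes above it. The pieces of the refined code are the heads, the blocks, and the values at the leaves of the skeleton. Their complexities add up to at most $l$, and the refined code still determines $f$ and the marking.

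\emph{Step 2: the four types of blocks.} Let $B$ be a block with input $a$. The path from $B$ to the root passes through some heads and blocks $H$ and through some forks. At each of these forks, call the value $\omega$ of the child off the path a left or right \emph{side value}. Then $f=W(B(a))$ for a word $W$ that has at least $h$ letters and is over the closed space
\[
\Lambda=\sum_H\Lambda_H+\sum_\omega\Lambda_\omega .
\]
Since $f\in\E_h$, Lemma~\ref{lem:climb} forces $B(a)\in K(\Lambda)$. So a tag carried by $B(a)$ cannot be fresh for all the summands. Consequently, $B$ is of at least one of the following types, and we assign one to it:
\begin{enumerate}
\item[0.] $B$ is $a$-poor.
\item[1.] The marker of a rare tag $u$ occurs in $B$, and $u$ is not fresh for some $\Lambda_H$ with $H$ above $B$.
\item[2.] The marker of a rare tag $u$ occurs in $B$, and $u$ is not fresh for some $\Lambda_\omega$ with $\omega$ a left side value.
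\item[3.] The same holds with a right side value.
\end{enumerate}
The pieces $H$ and the side values $\omega$ come from disjoint parts of $T_f$. So the dimensions of their spaces add up to at most $l$.

\emph{Step 3: summing the weights.} Fix the skeleton, the number of blocks attached to each vertex, and the types of the blocks. Let $J$ be the total number of blocks, and fix a type shared by at least $J/4$ of them. We reveal the pieces one at a time. Suppose that, whatever has been revealed so far, the possible values of the $i$-th piece have total weight at most $\beta_i$. Then the refined codes in question have total weight at most $\prod_i\beta_i$. In any order, \eqref{eq:weights} allows the factors $(h+R)\gamma^2$ for a head, $\gamma^3$ for a value, and $R\gamma^2$ for a block. We improve the factors of the blocks by choosing the order according to the fixed type.

For type 0, reveal the pieces from the leaves to the root. When a block is reached, its input $a$ and hence its rank $r(a)$ are known. Its factor is therefore at most $\gamma^2$, and at most $\eta$ if it has type 0, by Lemma~\ref{lem:poor}. The blocks contribute at most $\gamma^{2J}\eta^{J/4}=8^{-J}$.

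For type 1, reveal the pieces from the root to the leaves. For type 2, reveal them from the leaves to the root, completing everything on the left of a fork before starting on its right. For type 3, use the mirrored order. In each case, when a block of the fixed type is reached, the spaces in the definition of that type are already known. By Lemma~\ref{lem:marker}(a), they leave at most $l$ candidates for the rare tag $u$. The factor of this block is therefore at most $l\cdot l^{-10}$. The blocks contribute at most $(R\gamma^2)^Jl^{-9J/4}\le8^{-J}$ for large $l$.

Summing over the $4^J$ assignments of types leaves a factor $2^{-J}$. Summing over the numbers of blocks at the at most $2m$ vertices then gives at most $2^{2m}$. There are at most $C^m$ skeletons, $2m$ heads, and $m$ values. Each refined code has weight at least $\rho^l$, so altogether
\[
\#\mathcal A\;\rho^l\binom{v_l}{m}\le\bigl(C_2(h+R)^2\bigr)^m
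\]
for a constant $C_2\ge1$.

\emph{Step 4: choosing $m$.} Let $m=\lfloor v_l/(eC_2(h+R)^2)\rfloor$. Recall that $R\le C\log^{C_0}l$. If $h\le\sqrt l/\log^Cl$ with $C$ large enough, then
\[
m\ge\frac{l}{h^2\log^{2C_0+2}l}\ge\log^3l .
\]
Since $\binom{v_l}{m}\ge(v_l/m)^m$, we obtain $\#\mathcal A\le\gamma^le^{-m}$. By \eqref{eq:growth} and \eqref{eq:few},
\[
p_l(h)\le e^{C\log^2l}\bigl(e^{-m}+\gamma^{-l/2}\bigr)\le e^{-m/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
If $h\le\log^{C_1+1}l$, the trivial bound $p_l(h)\ge1/N_l\ge\gamma^{-l-3}$ suffices. Otherwise, set
\[
s_0=\frac{h^2}{4\log^{2C_1}l},\qquad m=\lceil l/s_0\rceil,\qquad s=\lfloor l/m\rfloor-4 .
\]
Then $\frac14\log^2l\le s_0\le l$ and $s_0/2-5\le s\le s_0$. By Lemma~\ref{lem:tall}, at least $N_s/2$ functions have a tree of size at most $s$ and height at most $h/2$. As in the proof of Lemma~\ref{lem:tags}, we obtain at least $N_s/4$ tags with trees of size at most $s+1$ and height at most $h/2$.

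For any $m$ such tags, the function $\Gamma(u_1)+\dots+\Gamma(u_m)$ has complexity at most $m(s+4)\le l$ and depth at most $h/2+2\le h$. By Lemma~\ref{lem:marker}(a), it determines the $u_i$ up to their order. Using \eqref{eq:growth} and $ms\ge l-5m$, we get
\[
p_l(h)\ge\frac{(N_s/4)^m}{m!\,N_l}\ge e^{-Cm\log^2l}.
\]
The claim follows since $m\le8l\log^{2C_1}l/h^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:typical}}

\begin{proof}
Choose $C\ge\max\{3,C_1\}$ such that Theorem~\ref{thm:fraction} holds, and apply it with $h=\lfloor\sqrt l/\log^Cl\rfloor$. This shows that the first inequality fails for at most a proportion $e^{-\log^3l}$ of the functions. The second inequality always holds. By Lemma~\ref{lem:tall}, the third one fails for at most a proportion $e^{-\log^3l}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:trees}}

\begin{proof}
Let $G_j^{(h)}$ be the number of contexts that have a tree of size at most $j$ and height at most $h$. Inserting the marker of a polynomial tag into such a context gives a function of depth at most $h+4$. The proof of \eqref{eq:compare}, together with \eqref{eq:growth} and Theorem~\ref{thm:fraction}, therefore shows that $G_j^{(h)}\rho^j$ decays faster than any power of $j$. In particular,
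\[
Z=\sum_{j\ge0}(j+1)^2\,G_j^{(h)}\rho^j<\infty .
\]
Let $s$ be large and $z=\rho s^{1/s}$. For $j\le2s$, convexity gives $s^{j/(2s)}\le1+j$. Hence $\sum_{j\le2s}G^{(h)}_jz^j\le Z$.

For each function counted by $N_l^{(h)}$, take a smallest tree among those of height at most $h$. No multiplication or division in it has a child of value $0$, and all its pieces have height at most $h$. Repeating the proof of \eqref{eq:even}, with each piece weighted by the size of the part of the tree it comes from, gives $N_l^{(h)}z^l\le(CZ)^{3(l/s+1)}$. Thus
\[
\limsup_{l\to\infty}\bigl(N_l^{(h)}\bigr)^{1/l}\le\gamma\,\bigl((CZ)^3/s\bigr)^{1/s},
\]
which is less than $\gamma$ for large $s$. Since $N_l^{1/l}\to\gamma$ by \eqref{eq:growth}, the claim follows.
\end{proof}

\end{document}
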